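# Unfolding size, shape and orientation distributions of convex bodies of revolution

Claude

*Autonomous unpublished manuscript*

## Abstract

Convex bodies of revolution are scattered in an opaque medium that is cut by a vertical plane. The azimuths of their axes are uniform. Their sizes, shapes and tilts have an arbitrary joint distribution with finite second moment of the diameter. We show that the section profiles determine the population of all particles that are not spheroids. They determine the whole population if its spheroids are known to be all prolate or all oblate. The classical ambiguity among spheroids is therefore the only one in this infinite-dimensional model. For the volume distribution we derive an explicit inversion formula and corresponding kernel estimators. These attain the pointwise minimax rates over smoothness classes of bounded particles whose log-size has a bounded density given shape and tilt, provided that all axes are vertical or that no particle surface contains a zone of an oblate spheroid. With vertical axes, the rates are those of Wicksell's problem for spheres. Arbitrary tilts cost half a derivative.

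**Keywords** Stereology · Inverse problem · Identifiability · Minimax rate · Vertical section

**Mathematics Subject Classification** 62G05 · 62G20 · 60D05 · 52A22

## 1 Introduction

Wicksell (1925) showed how the size distribution of spheres hidden in an opaque medium can be recovered from the circles seen in a planar section. The statistical theory of his problem is well developed; see Hall and Smith (1988), Groeneboom and Jongbloed (1995), Golubev and Levit (1998) and Gili et al. (2023). Since few real particles are spheres, other shapes have been studied from the start (Wicksell 1926). Cruz-Orive (1976) unfolded the size–shape distribution of isotropic spheroids that are all prolate or all oblate, and found that the problem is indeterminate when both types occur; see also Møller (1988). Using vertical sections, Gokhale (1996) recovered the size and orientation of discs, and Beneš et al. (1997) and Beneš and Krejčíř (1997) the size, shape and orientation of spheroids. Scaled copies of one known convex body are treated by Kiseľák and Balúchová (2019) and van der Jagt et al. (2023).

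In all these results a particle is described by finitely many parameters. Methods without such a shape model either give only certain means (Gundersen and Jensen 1985), or need pairs of sections (Sterio 1984) or a section through a reference point of each particle (Jensen 1998).

The starting point of this paper is the oriented cylinder model for banded steel of McGarrity et al. (2014), in which Jongbloed et al. (2021) construct smooth estimators of the volume distribution. That model only produces upright rectangles, so in the application each observed feature has to be replaced by its bounding box. We ask what the actual outlines would reveal. Of the cylinder we keep only convexity and rotational symmetry. Each particle has its own unknown meridian curve and its own unknown tilt. The azimuths of the axes are uniform, which covers both vertical and isotropic axes. The model is described in Sect. 2.

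Section 3 settles identifiability, assuming a finite second moment of the diameter. Two populations have the same sections if and only if they coincide outside the spheroids and their spheroids have the same sections. If the spheroids are known to be of one type, the joint distribution of size, shape and tilt is determined. As far as we know, this is the first unfolding theorem in which the shape varies from particle to particle over an infinite-dimensional family.

Section 4 gives an explicit inversion formula for the volume, in terms of the chords of a profile and its axis of symmetry. In Sect. 5 this leads to kernel estimators of the number of particles with volume above $t$, and of its derivative in $t$. There we assume that the particles are bounded, that the log-size has a bounded density given shape and tilt, and that the volume distribution function has $m\ge2$ bounded derivatives near $t$. For vertical axes, the minimax mean squared errors are of order $n^{-1}\ln n$ and $n^{-(m-1)/m}$. For $m=3$ these are the rates obtained by Jongbloed et al. (2021) for cylinders. For arbitrary tilts, and surfaces without zones of oblate spheroids, the orders are $n^{-2m/(2m+1)}$ and $n^{-(2m-2)/(2m+1)}$.

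## 2 A model of tilted bodies of revolution

A *particle* is a convex body $K\subset\mathbb R^3$ (compact, with interior points) together with an axis of rotational symmetry. Its *tilt* $\omega\in[0,\pi/2]$ is the angle between the axis and the vertical. Let $u$ be a unit vector along the axis that does not point downward, and let $x$ be the coordinate along $u$. Write $\psi(x)$ for the squared radius of $K$ at $x$, with $\psi=0$ outside the range of $K$.

Particles that differ by a translation or by a rotation about a vertical line are identified. With Hausdorff convergence of the bodies and convergence of the axes, they form a separable metrizable space $\mathcal K$. A planar convex body in a vertical plane, with a marked axis of symmetry, is regarded as the element of $\mathcal K$ obtained by spinning it about that axis. Functions on $\mathcal K$ are given the value $0$ on empty or degenerate bodies.

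A *population* is a Borel measure $\mu$ on $\mathcal K$, giving expected numbers of particles per unit volume. In a population, balls carry a vertical axis. Every other body has only one possible axis.

**Condition 2.1** The measure $\mu$ is finite and $\int \operatorname{diam}(K)^2\,d\mu(K)<\infty$.

Let $E=E_{\theta,p}$ be a vertical plane that makes the angle $\theta$ with a vertical plane through the axis, and has signed distance $p$ to a fixed point of the axis. By mirror symmetry it suffices to take $\theta\in(0,\pi/2)$. The angle $\gamma$ between $E$ and the axis satisfies $\sin\gamma=\sin\omega\sin\theta$. In suitable orthonormal coordinates $(x,y_1,y_2)$ we have $E=\{y_1=x\tan\gamma+y_0\}$, and the *profile* $P=K\cap E$ is given, for $x$ in the range of $K$, by

$$y_2^2\le\psi(x)-(x\tan\gamma+y_0)^2. \tag{1}$$

So $P$ is symmetric about the orthogonal projection of the axis on $E$, and we mark this line. If $u'$ is the unit vector along the projection of $u$, then

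$$\langle d,u\rangle=\cos\gamma\,\langle d,u'\rangle\quad\text{for every vector } d \text{ parallel to } E. \tag{2}$$

Taking $d$ vertical gives the tilt $\omega_P$ of the profile, and differentiating $\sin\gamma=\sin\omega\sin\theta$ then gives a Jacobian:

$$\cos\omega_P=\frac{\cos\omega}{\cos\gamma},\qquad \frac{d\gamma}{d\theta}=\sin\omega_P. \tag{3}$$

In particular $\omega_P\le\omega$, and $\omega_P>0$ whenever $\omega>0$.

Suppose that the particles are placed at the points of a homogeneous Poisson process, with independent uniform azimuths. Then the expected numbers of profiles per unit area of a fixed vertical plane form the measure $\nu$ defined by

$$\int\varphi\,d\nu=\int T\varphi\,d\mu,\qquad T\varphi(K)=\frac2\pi\int_0^{\pi/2}\!\!\int_{\mathbb R}\varphi(K\cap E_{\theta,p})\,dp\,d\theta. \tag{4}$$

The same $\nu$ arises for arbitrary azimuths if one averages over uniformly rotated vertical planes, as in the design of Baddeley et al. (1986). The mark is not part of the data. What is observed is the image $\nu^\circ$ of $\nu$ under forgetting the mark.

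The *spheroids* are the particles with $\psi(x)=(X-(1-e)x^2)_+$, where $X>0$ and $e<1$. They are prolate if $e\geq0$ and oblate if $e\leq0$, so that balls belong to both types. By (1), with $p$ measured from the centre, their profiles are ellipses with parameters

$$e'=e\cos^2\gamma,\qquad X'=X-\frac{1-e}{1-e'}\,p^2. \tag{5}$$

Our main tool is the function

$$w_K(q)=\big(\psi(x(q))-\operatorname{dist}(q,\text{axis})^2\big)_+,\qquad q\in\mathbb R^3 .$$

Its square root is concave on $K$, because $\sqrt\psi$ is concave and $(r,y)\mapsto(r^2-|y|^2)^{1/2}$ is concave and increasing in $r$ on $\{|y|\le r\}$.

Let a line $L$ meet the interior of $K$ and make an angle $\sigma<\pi/2$ with the axis, where $\sigma\le\omega$. Parametrize $L$ by arc length, in the direction of increasing $x$. We define $K_L$ as the particle whose squared radius function is the restriction of $w_K$ to $L$, and whose tilt is $\arccos(\cos\omega/\cos\sigma)$. For all other lines, $K_L$ is empty.

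A line parallel to the axis at distance $\sqrt c$ gives the particle $S_cK$, with squared radius $(\psi-c)_+$ and tilt $\omega$. Note that $S_cS_{c'}=S_{c+c'}$, and that $S_cK\to K$ as $c\downarrow0$. The same definitions apply to a profile and to lines in its plane.

**Lemma 2.2** *Let $P=K\cap E$, and let $L\subset E$ make the angle $\alpha<\pi/2$ with the marked axis of $P$. Then the angle $\sigma$ between $L$ and the axis of $K$ satisfies $\cos\sigma=\cos\gamma\cos\alpha$. Moreover, $w_P=w_K$ on $E$ and $P_L=K_L$.*

**Proof** The relation between the angles is (2). On $E$, the distance to the marked axis is $|y_2|$, so (1) gives $w_P=w_K$. By (3), $\cos\omega_P/\cos\alpha=\cos\omega/\cos\sigma$. Hence $\alpha\le\omega_P$ if and only if $\sigma\le\omega$, and in that case the tilts of $P_L$ and $K_L$ agree. □

Thus $K_L$ can be read off from the marked profile, although neither the position nor the direction of $L$ relative to the particle is known.

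## 3 Identifiability of the population

Let $f$ be a continuous function on $\mathcal K$ that is bounded on sets of bounded diameter. Define

$$I_P(\alpha)=\int f(P_L)\,dL,\qquad M_K(\sigma)=\int f(K_L)\,dL .$$

The first integral runs over a family of parallel lines in the plane of $P$ at angle $\alpha$ with its axis. The second runs over a family of parallel lines in space at angle $\sigma$ with the axis of $K$. In both cases $dL$ is Lebesgue measure on the orthogonal complement of the lines. By symmetry, the choice of the family does not matter. Lemma 2.2 and Fubini's theorem give

$$\int I_{K\cap E_{\theta,p}}(\alpha)\,dp=M_K(\sigma),\qquad\cos\sigma=\cos\gamma\cos\alpha. \tag{6}$$

Polar coordinates give $M_K(0)=\pi\int_0^\infty f(S_cK)\,dc$.

For a tilted particle, almost no section plane is parallel to the axis, so $M_K(0)$ has to be extracted from (6). This is the problem of inverting a Funk transform at a pole (see Helgason 2011), and the following filter is adapted from that setting. For $0<\epsilon<\pi/2$, put

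$$\varphi_\epsilon(P)=\frac{\sin\omega_P}{\pi}\int_\epsilon^{\pi/2}\frac{I_P(0)-I_P(\alpha)\cos\alpha}{\sin^2\alpha}\,d\alpha\quad\text{if }\omega_P>0, \tag{7}$$

and $\varphi_\epsilon(P)=I_P(0)/\pi$ if $\omega_P=0$.

**Lemma 3.1** *For every particle $K$,*

$$\lim_{\epsilon\downarrow0}T\varphi_\epsilon(K)=\int_0^\infty f(S_cK)\,dc .$$

*If $f$ is bounded, then $|T\varphi_\epsilon(K)|\le\|f\|_\infty\operatorname{diam}(K)^2$ for all $\epsilon$.*

**Proof** If $\omega=0$, then $T\varphi_\epsilon(K)=M_K(0)/\pi$ by (6). Let $\omega>0$ and write $M=M_K$. Use (6), the Jacobian in (3), and the fact that $M$ vanishes beyond $\omega$, to get

$$T\varphi_\epsilon(K)=\frac2{\pi^2}\int_0^{\pi/2}\!\!\int_\epsilon^{\pi/2}\frac{M(\gamma)-M(\sigma)\cos\alpha}{\sin^2\alpha}\,d\alpha\,d\gamma. \tag{8}$$

For fixed $\alpha$ we have $d\gamma=\sin\sigma\,(\sin^2\sigma-\sin^2\alpha)^{-1/2}d\sigma$. For $\sigma>\epsilon$,

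$$\int_\epsilon^\sigma\frac{\sin\sigma\cos\alpha\,d\alpha}{\sin^2\alpha\,\sqrt{\sin^2\sigma-\sin^2\alpha}}=\frac{\sqrt{\sin^2\sigma-\sin^2\epsilon}}{\sin\sigma\sin\epsilon}=\sqrt{\cot^2\epsilon-\cot^2\sigma}.$$

Therefore

$$T\varphi_\epsilon(K)=\frac2{\pi^2}\int_0^{\pi/2}\kappa_\epsilon(\sigma)M(\sigma)\,d\sigma,\qquad\kappa_\epsilon(\sigma)=\cot\epsilon-\sqrt{(\cot^2\epsilon-\cot^2\sigma)_+}.$$

We have $0\le\kappa_\epsilon(\sigma)\le\tan\epsilon\,\cot^2\sigma$. Taking $M\equiv1$ in the right-hand side of (8) shows that $\int\kappa_\epsilon=\frac\pi2(1-\tan\frac\epsilon2)$. So $\frac2\pi\kappa_\epsilon$ is an approximate identity at $0$, of mass at most one. The function $M$ is bounded, and $|M|\le\pi\|f\|_\infty\operatorname{diam}(K)^2$ if $f$ is bounded. This gives the stated bound.

It remains to show that $M(\sigma)\to M(0)$ as $\sigma\downarrow0$. Index the lines by their intersection $y$ with a fixed plane perpendicular to the axis, so that $dL=\cos\sigma\,dy$. If $|y|^2>\max\psi$, the line misses $K$ for small $\sigma$. If $|y|^2<\max\psi$, the squared radius function of $K_L$ converges to that of $S_{|y|^2}K$ except at two points at most. By convexity, $K_L\to S_{|y|^2}K$. Dominated convergence finishes the proof. □

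Formula (7) uses the mark. The next lemma shows that the mark can be recovered unless the profile is an ellipse. It is related to the characterizations of quadrics by centrally symmetric sections of Solomon (2009, 2012). Here we need a version that holds for almost every plane, for rotations of any order, and without smoothness.

**Lemma 3.2** *Let $K$ be a particle with $\omega>0$. For almost all $(\theta,p)$ for which $E_{\theta,p}$ meets the interior of $K$, the profile is an ellipse or has exactly one axis of symmetry.*

**Proof** We prove the statement for almost all planes in $\mathbb R^3$. This suffices, because the exceptional set is invariant under rotations about the axis, the orbits are indexed by $(\gamma,p)$, and $\theta\mapsto\gamma$ is a diffeomorphism onto $(0,\omega)$.

A profile with two axes of symmetry is invariant under the rotation $R$ by $2\pi/k$ about its centroid, for some integer $k\ge2$. Let $\Sigma_k$ be the set of planes through the interior of $K$ whose profile has this invariance. By Lebesgue's density theorem, it is enough to consider a density point $E\in\Sigma_k$ that is neither parallel nor perpendicular to the axis, and to show that $P=K\cap E$ is an ellipse.

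*First variation.* Choose coordinates $(q,q_3)$, with $q=(q_1,q_2)$, such that $E=\{q_3=0\}$ and $P$ has centroid $0$. Planes near $E$ have the form $q_3=\tau_0+\bar\tau\cdot q$, with $\tau=(\tau_0,\bar\tau)=(\tau_0,\tau_1,\tau_2)$ small. The profile in such a plane is congruent to

$$P_\tau=(\mathrm{Id}+\bar\tau\bar\tau^{\top})^{1/2}\,\{q:(q,\tau_0+\bar\tau\cdot q)\in K\},$$

and the matrix in front is $\mathrm{Id}+O(|\tau|^2)$.

The singular points of $\partial K$ lie on countably many circles about the axis, so all but countably many points of $\partial P$ are regular points of $\partial K$. At such a point, the outer normal of $K$ is a positive multiple of $(\mathbf n,-U)$, where $\mathbf n$ is the outer unit normal of $P$. The function $U$ is bounded because $E$ meets the interior of $K$.

The radial function of $P_\tau$ is Lipschitz in $\tau$, uniformly in the direction, and it is differentiable at $\tau=0$ in the directions of regular points. By dominated convergence, for $h\in C^1(\mathbb R^2)$ the map $\tau\mapsto\int_{P_\tau}h$ is differentiable at $0$. Its partial derivatives are $\int_{\partial P}h\,q_jU\,ds$ for $j=0,1,2$, where $q_0=1$. In particular, the centroid $c(\tau)$ of $P_\tau$ is differentiable at $0$, with partial derivatives $c_j$, say. The divergence theorem gives

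$$\frac{\partial}{\partial\tau_j}\Big|_{\tau=0}\int_{P_\tau}h(q-c(\tau))\,dq=\int_{\partial P}h\,U_j\,ds,\qquad U_j=q_jU-c_j\cdot\mathbf n .$$

For $h=h_0-h_0\circ R$, the integral on the left vanishes on $\Sigma_k$, so its gradient vanishes at the density point $0$. Since $h_0$ is arbitrary, $U_0$, $U_1$ and $U_2$ are $R$-invariant almost everywhere on $\partial P$.

*Decomposition into characters.* Regard $q$ and $\mathbf n$ as complex numbers. Say that a function on $\partial P$ has order $j$ if composition with $R$ multiplies it by $e^{2\pi ij/k}$. Every function is a unique sum of components of the different orders modulo $k$. Both $q$ and $\mathbf n$ have order $1$, and

$$U_1+iU_2=qU_0+q\,(c_0\cdot\mathbf n)-(c_1\cdot\mathbf n+i\,c_2\cdot\mathbf n)$$

has order $0$. On the right, the first term has order $1$. The second has components of orders $0$ and $2$, and neither is $1$ modulo $k$. The third is a linear combination of $\mathbf n$ and $\bar{\mathbf n}$. Comparing components of order $1$ gives

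$$U_0\,q=\Gamma\mathbf n\quad\text{almost everywhere on }\partial P,$$

for a constant real $2\times2$ matrix $\Gamma$.

*The case $\Gamma\ne0$.* The vectors $q$ and $\Gamma\mathbf n$ are linearly dependent. Hence $q^\top Q\,dq=0$ along $\partial P$ for a constant matrix $Q\ne0$. When we integrate around $\partial P$, the symmetric part of $Q$ contributes zero, while a nonzero antisymmetric part would contribute a nonzero multiple of the area. So $Q$ is symmetric and $q^\top Qq$ is constant on $\partial P$. Since $\partial P$ meets every ray from $0$, the constant is nonzero and $Q$ is definite. Thus $P$ is an ellipse.

*The case $\Gamma=0$.* Now $U=c_0\cdot\mathbf n$, so the fixed vector $(c_0,1)$ is tangent to $\partial K$ at almost all points of $\partial P$. Write this vector as $(a_0,a_1,a_2)$ in the coordinates of (1). For almost every $x$ in the range of $P$, it is orthogonal to both normals $(-\psi'(x)/2,\;x\tan\gamma+y_0,\;\pm y_2)$, where $y_2\neq0$. Hence

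$$a_2=0,\qquad a_0\psi'(x)=2a_1(x\tan\gamma+y_0).$$

As $\tan\gamma\ne0$, we must have $a_0\ne0$. So $\psi$ is quadratic on the range of $P$. Also, $\partial P$ contains no segment of a flat end of $K$, because the normal there is $(\pm1,0,0)$. The right-hand side of (1) is therefore a quadratic that vanishes at both ends of the range of $P$, and $P$ is an ellipse. □

Consequently, the following rule gives the correct mark for $\nu$-almost every profile that is not an ellipse, whatever the population: *if the profile has a vertical axis of symmetry, mark it; otherwise mark its only axis of symmetry.* For $\omega=0$ this is clear, and for $\omega>0$ it follows from Lemma 3.2 and $\omega_P>0$.

This leads to the main result.

**Theorem 3.3** *Let $\mu_1$ and $\mu_2$ be populations that satisfy Condition 2.1.*

(i) *We have $\nu_1^\circ=\nu_2^\circ$ if and only if $\mu_1=\mu_2$ outside the set of spheroids, and the restrictions of $\mu_1$ and $\mu_2$ to the spheroids produce the same measure of unmarked profiles.*

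(ii) *If $\nu_1^\circ=\nu_2^\circ$, and the spheroids of the two populations are all prolate or are all oblate, then $\mu_1=\mu_2$.*

**Proof** Suppose that $\nu_1^\circ=\nu_2^\circ$. Let $\mathcal E\subset\mathcal K$ be the closed set of spheroids, which as profiles are the ellipses. If $P\in\mathcal E$, then $w_P$ is the positive part of a quadratic, so every $P_L$ is empty or belongs to $\mathcal E$.

Let $f$ be bounded and continuous and vanish on $\mathcal E$. Then $\varphi_\epsilon$ also vanishes on $\mathcal E$. By the marking rule, $\varphi_\epsilon$ agrees almost everywhere, under both $\nu_1$ and $\nu_2$, with one function of the unmarked profile. It is bounded by a multiple of $\operatorname{diam}(P)$, and hence integrable by Condition 2.1. So $\int\varphi_\epsilon\,d\nu_1=\int\varphi_\epsilon\,d\nu_2$.

Define measures $\mu_i^*$ by

$$\int f\,d\mu_i^*=\int\!\!\int_0^\infty f(S_cK)\,dc\,d\mu_i(K).$$

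They are finite, because $S_cK$ is empty for $c\ge\operatorname{diam}(K)^2$. By (4), Lemma 3.1 and dominated convergence, $\int f\,d\mu_1^*=\int f\,d\mu_2^*$ for all $f$ as above. Hence $\mu_1^*=\mu_2^*$ on the open set $\mathcal K\setminus\mathcal E$.

For such $f$ and $\delta>0$, the bounded Borel function $f-f\circ S_\delta$ vanishes on $\mathcal E$. Moreover,

$$\frac1\delta\int(f-f\circ S_\delta)\,d\mu_i^*=\int\frac1\delta\int_0^\delta f(S_cK)\,dc\,d\mu_i(K)\longrightarrow\int f\,d\mu_i\qquad\text{as }\delta\downarrow0 .$$

Thus $\mu_1=\mu_2$ outside $\mathcal E$. Both directions of (i) now follow from the linearity of (4).

For (ii), by (i) we may assume that both populations consist of spheroids of the given type. By (5), discs arise only from balls, and so carry a vertical mark. Any other profile is marked along its major axis in the prolate case, and along its minor axis in the oblate case. All marks are therefore known, and the argument above applies to every bounded continuous $f$. □

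Some restriction on the spheroids is necessary, as Cruz-Orive (1976) discovered. The following simple instance also shows that rotational symmetry of the individual particles cannot be dropped.

**Example 3.4** Take congruent prolate spheroids with horizontal axes and semi-axes $(a,1,1)$, where $a>1$. By (5), for fixed $\theta$ the profiles are the ellipses with vertical and horizontal semi-axes

$$(1,r)\,\sqrt{1-p^2r^2/a^2},$$

where $r=r(\theta)$ ranges over $(1,a)$. The oblate spheroid with vertical axis and semi-axes $(1,r,r)$ has the same profiles, with $pr/a$ replaced by $p/r$. Mixing these oblate spheroids over $\theta$, with weights $a/r^2$, reproduces $\nu^\circ$. Yet the first population has a single volume and the second does not.

Now replace each body by the vertical cylinder of unit height over its horizontal central section. We obtain congruent elliptic cylinders and a population of circular cylinders that produce the same rectangles but have different volume distributions.

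## 4 An inversion formula for the volume

For the volume $V$, the limit in Lemma 3.1 can be taken inside $T$. For a line $L$ in the plane of a marked profile $P$, let $\ell=\ell(L)$ be the length of the chord $P\cap L$, and put

$$v=v(L)=\pi\int_L w_P .$$

Let $G\in C^2[0,\infty)$ with $G(0)=0$. Integrating over parallel lines at angle $\alpha$ with the marked axis, define

$$A_P(\alpha)=\int\ell\,G'(v)\,dL,\qquad B_P(\alpha)=\int\ell\,\Big(\frac\pi6\ell^3-v\Big)G''(v)\,dL,$$

and

$$\varphi_G(P)=A_P(0)+\int_0^{\omega_P}\frac{\sin\omega_P-\sin\alpha}{\cos\alpha}\,B_P(\alpha)\,d\alpha. \tag{9}$$

The fraction lies in $[0,1]$, so $\varphi_G$ is bounded on sets of bounded diameter.

**Theorem 4.1** *For every particle $K$, $\;T\varphi_G(K)=G(V(K))$. In particular, for every finite population of bounded diameter,*

$$\int G(V)\,d\mu=\int\varphi_G\,d\nu .$$

**Proof** We drop the index $P$ from $A$ and $B$, and first show that

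$$A'(\alpha)=-\tan\alpha\;B(\alpha),\qquad 0\le\alpha<\pi/2. \tag{10}$$

Use coordinates $(x,y)$ along and across the marked axis. Let $v(q,\alpha)$ be the value of $v$ for the line through the interior point $q=(x,y)$ at angle $\alpha$. Then $A(\alpha)=\int_PG'(v(q,\alpha))\,dq$ and

$$v(q,\alpha)=\frac\pi{\cos\alpha}\int\big(\psi_P(x')-(y+(x'-x)\tan\alpha)^2\big)_+\,dx' .$$

The line meets $\partial P$ in only two points, so we may differentiate under the integral. If $\mathcal I$ is the projection of the chord on the axis, this gives

$$\frac{\partial v}{\partial\alpha}=v\tan\alpha-\frac{2\pi}{\cos^3\alpha}\int_{\mathcal I}(x'-x)\big(y+(x'-x)\tan\alpha\big)\,dx' .$$

Now average over the points $q$ of a fixed chord. The second factor in the integral does not change, and it is affine in $x'$ with slope $\tan\alpha$. In the first factor, $x$ is replaced by the midpoint of $\mathcal I$. The integral thus averages to $|\mathcal I|^3\tan\alpha/12$, where $|\mathcal I|=\ell\cos\alpha$. So $\partial v/\partial\alpha$ averages to $(v-\pi\ell^3/6)\tan\alpha$, which proves (10). By (10) and Fubini's theorem,

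$$\varphi_G(P)=A(0)+\sin\omega_P\int_0^{\omega_P}\big(A(0)-A(\alpha)\big)\frac{\cos\alpha}{\sin^2\alpha}\,d\alpha. \tag{11}$$

Apply Lemma 3.1 to $f(K)=\pi\ell(K)G'(V(K))$, where $\ell(K)$ is the length of $K$ along its axis. The function $V(S_cK)=\pi\int(\psi-c)_+$ has derivative $-\pi\ell(S_cK)$ for almost all $c$, so

$$\int_0^\infty f(S_cK)\,dc=G(V(K)).$$

For this $f$ we have $I_P(\alpha)=\pi A(\alpha)1_{[\alpha\le\omega_P]}$. If $\omega_P=0$, then $\varphi_\epsilon=\varphi_G$. If $0<\omega_P\le\epsilon$, then $|\varphi_\epsilon|\le|A(0)|$. If $\epsilon<\omega_P$, then (7) becomes

$$\varphi_\epsilon(P)=A(0)\Big(1-\sin\omega_P\tan\frac\epsilon2\Big)+\sin\omega_P\int_\epsilon^{\omega_P}\big(A(0)-A(\alpha)\big)\frac{\cos\alpha}{\sin^2\alpha}\,d\alpha .$$

By (10) and the boundedness of $A$ and $B$, we have $A(0)-A(\alpha)=O(\alpha^2)$, uniformly over the profiles of $K$. So $\varphi_\epsilon\to\varphi_G$ boundedly, and $T\varphi_G(K)=\lim T\varphi_\epsilon(K)=G(V(K))$. □

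For $G(v)=v$, the function $\varphi_G$ is the area of the profile, and we recover Delesse's principle. For a disc, $v=\pi\ell^3/6$ on every line, so $B_P=0$ and $\varphi_G$ does not depend on the mark. A further check is given in Appendix A.1.

## 5 Smooth estimators of the volume distribution

Let $P_1,\dots,P_n$ be independent profiles with distribution $\nu/|\nu|$, where $|\nu|$ denotes total mass. As in the cylinder model, we estimate

$$N(t)=\pi\,\mu(V>t)/|\nu|$$

and its derivative. The distribution function of the volume is $1-N(t)/N(0)$, and its density is $-N'(t)/N(0)$. Fix $t>0$, an integer $m\ge2$ and a constant $C_0$.

**Condition 5.1**

(a) All particles have diameter at most $C_0$.

(b) If a particle is written as $sK_1$, with $K_1$ of diameter one, then $\mu/|\nu|\le C_0\,\Pi(dK_1)\,ds/s$ for some probability measure $\Pi$.

(c) The function $N$ is $m$ times differentiable on $(t/2,2t)$, with $|N^{(m)}|\le C_0$ there.

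Part (b) holds for some $C_0$ if the log-diameter has a bounded conditional density given shape and tilt. Nothing is assumed about the smoothness of $\Pi$ or of the particle surfaces.

We consider two classes of populations that satisfy Condition 5.1:

- In $\mathcal M_0$, all axes are vertical.
- In $\mathcal M_1$, the tilts are arbitrary, but no surface contains a zone of a non-spherical oblate spheroid. That is, no $\psi$ is quadratic on an interval with $\psi''<-2$ there.

In both classes, $\varphi_G$ can be computed from the unmarked profile. For $\mathcal M_0$ the mark is vertical. For $\mathcal M_1$, the rule of Sect. 3 handles the profiles that are not ellipses. If a profile is an ellipse, then by (1) $\psi$ is quadratic on the corresponding interval, say with $\psi''=-2(1-e)$, where $e\geq0$. The ellipse has parameter $e'=e\cos^2\gamma\ge0$. So it is marked along its major axis, or it is a disc, for which the mark is irrelevant.

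Let $\mathbb K$ be a $C^\infty$ kernel supported on $[-1,1]$, with integral one and vanishing moments of orders $1,\dots,m-1$. For $0<b<\min(t,1)/2$, define

$$\tilde N_n(t)=\frac\pi n\sum_{i=1}^n\varphi_{G_{t,b}}(P_i),\qquad G_{t,b}(v)=\int_{-\infty}^{(v-t)/b}\mathbb K(y)\,dy. \tag{12}$$

The derivative $\tilde N_n'(t)$ has the same form, with $\partial_tG_{t,b}$ in place of $G_{t,b}$.

For an upright rectangle with squared half-width $Z$ and height $H$, substituting $s=\pi H(Z-y^2)$ in $A_P(0)$ gives

$$\pi\varphi_{G_{t,b}}(P)=\frac1b\int_0^{\pi HZ}\mathbb K\Big(\frac{s-t}b\Big)\Big(Z-\frac s{\pi H}\Big)^{-1/2}ds .$$

So for vertical cylinders, (12) is the estimator of Jongbloed et al. (2021), apart from the choice of kernel.

For the variance we use the Mellin transform in the size variable, as is customary for particles of one fixed shape (Kiseľák and Balúchová 2019; van der Jagt et al. 2023). What is needed here is a bound that is uniform over all shapes.

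**Lemma 5.2** *Let $G\in C^\infty[0,\infty)$ vanish near $0$ and be constant near $\infty$, and write $G(v)=\int\hat g(\xi)\,v^{3+i\xi}\,d\xi$. Under Condition 5.1(a) and (b),*

$$E\,\varphi_G(P_1)^2\le C\int|\hat g(\xi)|^2(1+|\xi|)^2\,d\xi,$$

*where $C$ depends only on $C_0$. If all axes are vertical, then $(1+|\xi|)^2$ may be replaced by $1+|\xi|$.*

**Proof** The function $\hat g$ is the Fourier transform of the Schwartz function $g(y)=e^{-3y}G(e^y)$. Let $\varphi^\xi$ be the function (9) for $v^{3+i\xi}$. Then $\varphi_G=\int\hat g(\xi)\varphi^\xi\,d\xi$ and $\varphi^\xi(sP)=s^{8+3i\xi}\varphi^\xi(P)$. By (4) and Condition 5.1,

$$E\,\varphi_G(P_1)^2\le C_0\int\!\!\int_0^{C_0}s^{17}\;T\Big|\int\hat g(\xi)s^{3i\xi}\varphi^\xi\,d\xi\Big|^2(K_1)\,\frac{ds}s\,\Pi(dK_1).$$

Bound $s^{17}$ by $C_0^{17}$ and apply Plancherel's theorem in $\ln s$. It then suffices to prove that, for every particle $K$ of diameter one and tilt $\omega$,

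$$T|\varphi^\xi|^2(K)\le C(\Lambda+\Lambda^2\sin\omega),\qquad\Lambda=1+|\xi|, \tag{13}$$

with an absolute constant $C$.

*Curvature of the phase.* Use orthonormal coordinates $(x,z_1,z_2)$ whose first axis is that of $K$. Then $w_K=r^2-z_2^2$ in the interior of $K$, where $r=(\psi(x)-z_1^2)^{1/2}$ is concave and at most $1/2$. On $\{|z|<r\le1/2\}$, the function

$$(r,z)\mapsto\ln(r-z)+\ln(r+z)+z^2$$

is increasing in $r$. It is also concave, because its second derivative in the direction $(a_1,a_2)$ is at most $-(a_1-a_2)^2-(a_1+a_2)^2+2a_2^2\le0$. Hence $\ln w_K+z_2^2$ is concave in the interior of $K$.

Fix a profile $P=K\cap E$ and a family of parallel lines in $E$ at angle $\alpha\le\omega_P$ with its axis. Choose the $z_2$-direction orthogonal to these lines, and parallel to $E$ if $\gamma=\alpha=0$. Then $z_2$ is constant on each line. As the line is shifted within $E$, $z_2$ changes at the rate $\rho=\sin\gamma/\sin\sigma$, with $\sigma$ as in Lemma 2.2. For $\alpha=0$ the rate is $\rho=1$. For $\alpha>0$, the inequality $\sin^2\sigma\le\sin^2\gamma+\sin^2\alpha$ gives

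$$1/\rho\le1+\alpha/\sin\gamma .$$

Marginals of log-concave functions are log-concave (Prékopa 1973). Since $v=\pi\int_Lw_K$ by Lemma 2.2, the function $\ln v+z_2^2$ is concave in the offset of the line. So $(\ln v)''\le-2\rho^2$ in the sense of distributions.

*Oscillatory integrals.* Van der Corput's lemma states that $|\int e^{i\Phi}|\le C\lambda^{-1/2}$ over any interval on which $\Phi''\le-\lambda<0$ (Stein 1993, Chap. VIII). By mollification, it also holds when the inequality for $\Phi''$ is distributional.

For $G(v)=v^{3+i\xi}$, the functions $A_P$ and $B_P$ are linear combinations of integrals $\int a\,e^{i\xi\ln v}\,dL$, with coefficients of order $\Lambda$ and $\Lambda^2$ respectively. The amplitude $a$ is $\ell v^2$ or $\ell^4v$. Both amplitudes are log-concave in the offset and at most one, so their superlevel sets are intervals, of length at most one. Applying van der Corput's lemma on each superlevel set gives

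$$|A_P(\alpha)|\le C\Lambda J(\alpha),\qquad|B_P(\alpha)|\le C\Lambda^2J(\alpha),$$

where

$$J(\alpha)=\Lambda^{-1/2}+\min\Big\{1,\frac{\alpha}{\Lambda^{1/2}\sin\gamma}\Big\},\qquad J(0)=\Lambda^{-1/2}.$$

If $\omega=0$, then $\varphi^\xi=A_P(0)$ and (13) follows.

Let $\omega>0$. Since $J$ is nondecreasing, these bounds and (10) give $|A_P(0)-A_P(\alpha)|\le C\Lambda J(\alpha)\min\{1,\Lambda\alpha^2\}$. By (11),

$$|\varphi^\xi(P)|\le C\Lambda^{1/2}+C\Lambda\sin\omega\int_0^{\pi/2}J(\alpha)\min\{\alpha^{-2},\Lambda\}\,d\alpha .$$

This bound does not depend on $p$, which ranges over an interval of length at most one. Because $\sin\gamma=\sin\omega\sin\theta$,

$$\|J(\alpha)\|_{L^2(d\theta)}\le C\Lambda^{-1/2}+C\Lambda^{-1/4}(\alpha/\sin\omega)^{1/2}.$$

Finally, $\int\min\{\alpha^{-2},\Lambda\}\,d\alpha\le2\Lambda^{1/2}$ and $\int\alpha^{1/2}\min\{\alpha^{-2},\Lambda\}\,d\alpha\le3\Lambda^{1/4}$. Minkowski's inequality now gives (13). □

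**Theorem 5.3** *As $n\to\infty$, uniformly over $\mathcal M_0$ and with $b=n^{-1/(2m)}$,*

$$\operatorname{MSE}(\tilde N_n(t))=O(n^{-1}\ln n),\qquad\operatorname{MSE}(\tilde N_n'(t))=O(n^{-(m-1)/m}).$$

*Uniformly over $\mathcal M_1$ and with $b=n^{-1/(2m+1)}$,*

$$\operatorname{MSE}(\tilde N_n(t))=O(n^{-2m/(2m+1)}),\qquad\operatorname{MSE}(\tilde N_n'(t))=O(n^{-(2m-2)/(2m+1)}).$$

*If $C_0$ is sufficiently large, depending on $t$ and $m$, then in each of the four cases the maximal mean squared error of every estimator is at least a positive constant times the stated rate.*

**Proof** By Theorem 4.1,

$$E\tilde N_n(t)=\int\mathbb K(y)N(t+by)\,dy,\qquad E\tilde N_n'(t)=\int\mathbb K(y)N'(t+by)\,dy .$$

By Taylor's theorem, the biases are $O(b^m)$ and $O(b^{m-1})$.

For $G=G_{t,b}$, the function $g(y)=e^{-3y}G(e^y)$ satisfies $\|g\|_1+\|g'\|_1\le C$ and $\|g'''\|_1\le Cb^{-2}$. So

$$|\hat g(\xi)|\le C(1+|\xi|)^{-1}(1+b|\xi|)^{-2}.$$

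For $G=\partial_tG_{t,b}$ we have $\|g\|_1\le C$ and $\|g''\|_1\le Cb^{-2}$, so $|\hat g(\xi)|\le C(1+b|\xi|)^{-2}$.

By Lemma 5.2, the variances of $\tilde N_n(t)$ and $\tilde N_n'(t)$ are $O(n^{-1}\ln b^{-1})$ and $O(n^{-1}b^{-2})$ on $\mathcal M_0$. On $\mathcal M_1$ they are $O(n^{-1}b^{-1})$ and $O(n^{-1}b^{-3})$. Substituting the bandwidths gives the upper bounds. The lower bounds are proved in Appendix A.2. □

Suppose in addition that all volumes exceed a known $v_0>0$. Take a fixed smooth $G$ that vanishes near $0$ and equals one on $[v_0,\infty)$. Then $\pi n^{-1}\sum\varphi_G(P_i)$ is an unbiased estimator of $N(0)$ with variance $O(n^{-1})$. The upper bounds therefore carry over, in probability, to the distribution function and the density of the volume.

## 6 Discussion

The sphere, the spheroid and the oriented cylinder can be unfolded for a common reason: a section of a body of revolution inherits the function $w_K$. No parametric shape model is needed for this. The lower bounds in Theorem 5.3 already hold for balls and for isotropic prolate spheroids. Within the classes considered, the rates are thus not worsened by letting the shape vary freely, whereas they are worsened by letting the axes tilt.

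The assumptions can partly be checked on an image, since every profile must be convex and mirror symmetric. Example 3.4 shows that such a check cannot be conclusive. We have also assumed that complete outlines are observed without error or overlap, and we have not applied the estimators to data.

Several questions remain. One is the data-driven choice of the bandwidth. Another is the limit distribution of $\tilde N_n(t)$. For tilted particles whose surfaces contain zones of oblate spheroids, Theorem 3.3 still gives identifiability, but our rates then require the axes of the elliptic profiles to be supplied.

## A Computational details

### A.1 A check of the inversion formula

Let $K$ be the spheroid with $X=1$, parameter $e$ and horizontal axis, and let $G(v)=v^2$. For a profile with parameters $(X',e')$ we have $v=\frac\pi6\ell^3(1-e'\cos^2\alpha)$. This gives

$$A_P(\alpha)=\frac{256\pi}{45}\,\frac{X'^{5/2}}{\sqrt{(1-e')(1-e'\cos^2\alpha)}},\qquad\varphi_G(P)=\frac{256\pi}{45}\,\frac{X'^{5/2}}{(1-e')^{3/2}},$$

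the latter by (11). By (5), the integral of $\varphi_G$ over $p$ equals $\frac{16\pi^2}9(1-e)^{-1/2}(1-e\cos^2\theta)^{-1}$. Its average over $\theta$ is $\frac{16\pi^2}{9(1-e)}$, which is $V(K)^2$.

### A.2 The lower bounds in Theorem 5.3

We compare a fixed population $\mu_0$ with perturbations $\mu_n$. In each case the profile measures have densities that differ only on a fixed bounded set, on which the density of $\nu_0$ is bounded away from zero. The squared $L^2$-distance between the densities will be $O(1/n)$.

It follows that $|\nu_n|-|\nu_0|=O(n^{-1/2})$, and that the $\chi^2$-divergence between the laws of the two samples is bounded. By the two-point method (Tsybakov 2009, Chap. 2), the maximal mean squared error is then at least a constant times the squared difference of the two target values. That difference will always be of larger order than $n^{-1/2}$, so the change in $|\nu|$ can be ignored.

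Write $\mathcal A\eta(X')=\int_{X>X'}\eta(X)(X-X')^{-1/2}dX$ for the Abel transform. On bounded sets, its kernel may be truncated, and the truncated kernel has Fourier transform $O((1+|\xi|)^{-1/2})$. So for $\eta$ supported in a fixed interval $[0,a]$,

$$\|\mathcal A\eta\|_{L^2(0,a)}^2\le C\int\frac{|\hat\eta(\xi)|^2}{1+|\xi|}\,d\xi. \tag{14}$$

Fix $h\in C_c^\infty(-1,1)$ with $h(0)=h'(0)=1$.

*The class $\mathcal M_0$.* Take balls whose squared radius $X$ has density $\eta$ under $\mu$. By (5), the squared radius of the profiles has density $\mathcal A\eta$ under $\nu$. Let $X_t$ correspond to volume $t$. Let $\eta_0\ge0$ be smooth, compactly supported in $(0,\infty)$, and equal to one near $X_t$.

For $N'(t)$, add to $\eta_0$ the function

$$\Delta(X)=b^{m-1}h'\big((X-X_t)/b\big),\qquad b=n^{-1/(2m)}.$$

By (14), $\|\mathcal A\Delta\|^2=O(b^{2m})=O(1/n)$. The change in $N'(t)$ is of exact order $b^{m-1}$.

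For $N(t)$, put $k=\lfloor(\log_2n)/(4m)\rfloor$ and add

$$\Delta(X)=(nk)^{-1/2}\sum_{j=k+1}^{2k}2^jh'\big(2^j(X-X_t)\big).$$

Then $|\hat\Delta(\xi)|\le C(nk)^{-1/2}\min\{1,4^k/|\xi|\}$, so $\|\mathcal A\Delta\|^2=O(1/n)$ by (14). The value of $\mu(V>t)$ changes by $-(k/n)^{1/2}$.

In both cases $\Delta\to0$ uniformly, and its first $m-1$ derivatives stay bounded. So the populations belong to $\mathcal M_0$ for large $C_0$ and $n$.

*The class $\mathcal M_1$.* Take isotropic prolate spheroids whose parameters $(X,e)$ have density $2\sqrt{e(1-e)}\,\eta(X,e)$ under $\mu$. Then $\sin\gamma$ is uniform on $(0,1)$. The direction of the major axis of a profile is uniform and independent of $(X',e')$. Changing variables from $(p,\sin\gamma)$ to $(X',e')$ in (5) shows, as in Cruz-Orive (1976), that $(X',e')$ has density

$$\sqrt{1-e'}\;(\mathcal A\otimes\mathcal A)\,\eta\,(X',e')$$

under $\nu$.

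The volume is $V=\frac{4\pi}3X^{3/2}(1-e)^{-1/2}$, and both of its partial derivatives are positive. Choose a point of $(0,\infty)\times(0,1)$ where $V=t$. Let $\eta_0\ge0$ be smooth, compactly supported in this strip, and equal to one on a square around the point. Let $\chi\ge0$ be smooth, positive at the point, and supported in a smaller square. Add to $\eta_0$ the function

$$\Delta=b^{m-1}h'\big((V-t)/b\big)\,\chi,\qquad b=n^{-1/(2m+1)}.$$

With $h_b=h((V-t)/b)$, we have

$$\Delta=b^m\Big[\partial_X\Big(\frac{h_b\,\chi}{\partial_XV}\Big)-h_b\,\partial_X\Big(\frac\chi{\partial_XV}\Big)\Big],$$

and the same identity holds with $e$ in place of $X$. The $L^2$-norm of $h_b$ on the support of $\chi$ is $O(b^{1/2})$. Hence $\|\hat\Delta/(1+|\xi_j|)\|_2=O(b^{m+1/2})$ for $j=1,2$. The two-dimensional version of (14) and the Cauchy–Schwarz inequality give

$$\|(\mathcal A\otimes\mathcal A)\Delta\|^2\le C\int\frac{|\hat\Delta(\xi)|^2}{(1+|\xi_1|)(1+|\xi_2|)}\,d\xi=O(b^{2m+1})=O(1/n).$$

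The density of $V$ under $\mu$ changes by $b^{m-1}h'((v-t)/b)\,\bar\chi(v)$, where $\bar\chi$ is smooth, does not depend on $b$, and is positive at $t$. So the populations belong to $\mathcal M_1$ for large $C_0$ and $n$. The value of $\mu(V>t)$ changes by $-b^m(\bar\chi(t)+O(b))$, and its derivative in $t$ changes by $-b^{m-1}\bar\chi(t)$. This gives the remaining two lower bounds. □
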